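# Recovering Independent Samples from Sticky Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sticky channel repeats each input a random number of times. Estimators for such data have been designed one problem at a time, for the distribution, its support size or its missing mass. We ask instead how many independent samples can be recovered from the output. We construct one procedure that turns the output on $t$ i.i.d. inputs into $(1/6-o(1))t$ samples that are i.i.d. up to a vanishing total variation error. The procedure knows $t$, but not the repetition law or the alphabet. Its guarantee is uniform over all repetition laws and all discrete distributions. The constant $1/6$ cannot be improved, even if the law is known and the alphabet is binary. If no letter has probability above $b$, the optimal fraction is $1-b+O(b^2)$. For the geometric channel, we also show that sorting the runs by suitable time stamps gives an exactly i.i.d. sequence, at the best possible rate.

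## I. Introduction

Repetition errors arise in DNA sequencing and in other settings where sampling is not synchronised with the source. They are commonly modelled by a sticky channel, which replaces each sample by a random positive number of copies. The order of the samples survives, but a copy looks the same as a new sample that happens to equal its predecessor.

Farnoud, Milenkovic and Santhanam [1], [2] studied distribution estimation in this model, using the sequence obtained by collapsing each run to one letter. Chien, Milenkovic and Nedich [3] studied support estimation under Poisson repeats. Chandra, Thangaraj and Rajaraman [4] showed that a rescaled Good-Turing estimator has mean squared error of order $1/n$ for the missing mass of $n$ outputs of a fixed geometric channel. For general Markov chains, Pananjady, Muthukumar and Thangaraj [5] obtained the rate $T_{\rm mix}/n$ up to a logarithm, and Skorski [6] removed the logarithm.

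The rescaling in [4] is motivated by imagining the Good-Turing estimator applied to the hidden i.i.d. input. This suggests a broader question. *Can an i.i.d. sample actually be produced from the output, and how large can it be?* An answer applies to all estimation and testing problems at once.

The obvious methods do not give a constant fraction. Keeping widely spaced outputs costs a logarithmic factor even for the geometric channel. Collapsed runs cannot reliably distinguish the distributions $(u,1-u)$ and $(1-u,u)$. Empirical frequencies can be arbitrarily noisy when the repeats are heavy-tailed.

In this work, we show that the answer in the worst case is one sixth of the input. To our knowledge, no positive fraction valid for all sticky channels was known.

The formulation is an instance of Le Cam's comparison of experiments [7], as is sample amplification [8]. We borrow from this literature the idea of simulating a sufficient statistic, and the use of rounding to pass between Gaussian and multinomial vectors [9]. Extremes of random marks are a familiar tool in size estimation [10]. The law of a geometric maximum appears in [11], and the efficiency of the Wilcoxon statistic for logistic shifts is classical [12]. Exact sampling from an unknown Markov chain was studied in [13], [14]. Our exact procedure combines a race between letters, in the spirit of [15], with Meyer's time change theorem [16].

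### A. Preliminaries

Let $p$ be a distribution on $\mathbb N=\{1,2,\ldots\}$ with largest mass $p_{\max}$. The inputs $Y^t=(Y_1,\ldots,Y_t)$ are i.i.d. $p$. The channel repeats $Y_i$ exactly $R_i$ times, where the $R_i$ are i.i.d. with law $\rho$ on $\mathbb N$ and independent of the inputs. The output is denoted $X$. We assume no moments of $\rho$, so we fix the number of inputs, as in [2], instead of the number of outputs.

A *converter* is a randomised map from $(t,X)$ to a sequence $Z^m$. Its error is $\|\mathcal L(Z^m)-p^{\otimes m}\|_{TV}$. It has *rate* $r$ if $m=\lfloor rt\rfloor$. For $0<b\le1$, we define two quantities.

1. $C_\rho(b)$ is the supremum of the rates at which converters designed for $\rho$ have error tending to $0$ as $t\to\infty$, uniformly over $p_{\max}\le b$.
2. $C(b)$ is the same supremum for converters that do not depend on $\rho$, with the convergence also uniform over $\rho$.

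Clearly $C(b)\le\inf_\rho C_\rho(b)$. We write $\operatorname{mmse}(K|L)\triangleq E[\operatorname{Var}(K|L)]$.

### B. Ranking the runs

A run is a maximal block of equal letters. The runs of $X$ correspond to those of $Y^t$. The *length* $L$ of a run is its number of output symbols and is observed. Its *size* $K$ is its number of inputs and is hidden.

Attach an independent uniform mark in $[0,1]$ to each output symbol, and rank the runs by their largest marks. The largest mark among the copies of $Y_i$ has distribution function $G(z)=E[z^{R_1}]$, which is continuous and strictly increasing. Applying $G$ to these marks gives i.i.d. uniform variables $U_1,\ldots,U_t$, independent of $Y^t$.

Call the maximum of the $U_i$ over a run its *height* $V$. The observed ranking is the ranking by height. Hence **the joint law of the run letters and their ranking does not depend on $\rho$.** Our main converter uses only these *ranked runs*.

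In an infinite input sequence, a run of a letter of mass $u$ has $\Pr(K=k)=(1-u)u^{k-1}$, so $\Pr(V\le v)=(1-u)v/(1-uv)$. Therefore
$$\xi\triangleq\ln\frac{V}{1-V}+\ln(1-u)\quad\text{has distribution function}\quad F(x)=\frac1{1+e^{-x}}.\tag{1}$$
Given $V=v$, the law of $K$ is proportional to $k(uv)^{k-1}$, with mean $(1+uv)/(1-uv)$. The centred size $\kappa\triangleq(1-u)K-1$ thus satisfies
$$\operatorname{Var}\kappa=u,\qquad E[\kappa\,|\,V]=u\,(2F(\xi)-1).\tag{2}$$
Since $F(\xi)$ is uniform,
$$(1-u)\operatorname{mmse}(K|V)=\frac{u-u^2/3}{1-u}.\tag{3}$$
At $u=1/2$ this equals $5/6$, which will be the fraction of the sample that is lost.

### C. Sorting the runs of a geometric channel

The geometric channel of [4] has $\rho(k)=(1-\alpha)\alpha^{k-1}$, with $0<\alpha<1$. On an infinite input, its output is a Markov chain that moves from $x$ to $y\ne x$ with probability $(1-\alpha)p_y$. The *sorting rule* is as follows.

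1. Display $X_1,X_2,\ldots$ in turn, each for an independent Exp$(1)$ time.
2. Let $c_y(s)$ be the amount of time in $[0,s]$ during which $y$ is *not* displayed. Give a run of $y$ that starts at time $s$ the stamp $c_y(s)$.
3. List the letters of the runs, one per run, in increasing order of stamps.

If $X^n$ ends at time $s_n$, no later run has a stamp below $\min_yc_y(s_n)$. The part of the list below this level is released after reading $X^n$. The rule uses neither $\alpha$ nor $p$.

## II. Results

Our main result is the worst-case fraction of the sample that survives a sticky channel.

**Theorem 1.**
$$C(1)=\inf_\rho C_\rho(1)=\frac16 .$$
*Moreover, for every $r>1/6$ there is a finitely supported $\rho$ for which rate $r$ is impossible even on a binary alphabet.*

*Proof.* Sections III and IV. ∎

Consequently, any estimator or test for a property of $p$ that uses $m$ i.i.d. samples can be run on the output of $(6+o(1))m$ inputs to an unknown sticky channel. Its failure probability rises by $o(1)$. For example, entropy on $N$ letters can still be estimated to a fixed accuracy from $O(N/\log N)$ inputs [17].

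The loss is much smaller when all letters are rare.

**Theorem 2.** *For $0<b<1/2$,*
$$\frac{(1-2b)^2}{1-3b+3b^2}\ \le\ C(b)\ \le\ \inf_\rho C_\rho(b)\ \le\ 1-\frac{b-b^2/3}{1-b}.$$
*In particular, $C(b)=1-b+O(b^2)$ as $b\to0$.*

*Proof.* Sections III and IV. ∎

For the geometric channel, the error can be removed altogether. A *streaming converter* reads $X_1,X_2,\ldots$ and appends letters to its own output, possibly using randomness. It is *exact* if this output is an infinite i.i.d. $p$ sequence whenever $p_{\max}<1$. Let $m_n$ be the number of letters it has released after reading $X^n$.

**Theorem 3.** *For the geometric channel, the sorting rule is exact. When $p_{\max}<1$, it satisfies*
$$m_n/n\to(1-\alpha)(1-p_{\max})\quad\text{almost surely}.$$
*Every exact converter, even one that knows $\alpha$, has $\limsup m_n/n\le(1-\alpha)(1-p_{\max})$ almost surely, for every such $p$.*

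*Proof.* Section V. ∎

Sorting also preserves the missing mass $M_0$, the total probability of the unseen letters. The first run of each letter is stamped with its actual starting time. So if $Z$ is the sorted list and $X_{j_k}$ is the symbol on display at the time given by the $k$th stamp, then $Z^k$ and $X^{j_k}$ contain the same letters. Hence
$$M_0(Z^k,p)=M_0(X^{j_k},p).$$
Every finite-sample risk bound or confidence interval for i.i.d. missing mass, applied to $Z^k$, therefore holds unchanged for this random prefix of the sticky sequence.

## III. Proof of the Lower Bounds in Theorems 1 and 2

The converter groups the letters into a few cells, simulates the cell counts of an i.i.d. sample, and fills each cell with letters taken from the data. Two lemmas provide the cell counts.

A distribution $q$ on $\{1,\ldots,d\}$ is identified with its first $d-1$ coordinates. On these coordinates let $\Sigma=\Sigma(q)\triangleq\operatorname{diag}(q)-qq^T$. Put
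$$\gamma_0(b)\triangleq\frac{1-3b+3b^2}{(1-2b)^2}.$$

**Lemma 4.** *Fix $d$. Let the inputs be i.i.d. $q=q^{(t)}$ with $q\to q^*$, and let $\tilde q\to q^*$ be deterministic guesses. Consider two cases:*

*(a) $d=2$ and $tq_1q_2\ge t^{1/5}$, with $\gamma=6$;*

*(b) $0<q_j^*\le b'<1/2$ for all $j$, with $\gamma=\gamma_0(b')$.*

*In each case there is a rule that computes $\hat q$ and a matrix $\hat W$ from $t$, $\tilde q$ and the ranked runs, with the following property. Along a subsequence, for some $W\preceq\gamma I$,*
$$\sqrt t\,\Sigma^{-1/2}(\hat q-q)\Rightarrow N(0,W),\qquad \Sigma^{-1/2}\hat W\Sigma^{-1/2}\xrightarrow{P}W.\tag{4}$$
*This remains true if $O(\log t)$ input letters are altered arbitrarily, keeping the $U_i$ fixed.*

*Proof.* Appendix A. ∎

**Lemma 5.** *In the setting of Lemma 4, suppose (4) holds and $0<r<1/\gamma$. Let $\hat\Gamma$ be the positive part of $\Sigma(\hat q)-r\hat W$. Draw a vector from $N(m\hat q,m\hat\Gamma)$ and round its coordinates to the nearest integers $M_1,\ldots,M_{d-1}$. Set $M_d=m-\sum_{j<d}M_j$. Then*
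$$\|\mathcal L(M)-\operatorname{Multinomial}(m,q)\|_{TV}\to0 .$$

*Proof.* Appendix B. ∎

For Theorem 1, fix $r<1/6$. For Theorem 2, fix $r<1/\gamma_0(b)$, and choose $\eta>0$ so that $b'=b+2\eta<1/2$ and $r<1/\gamma_0(b')$. The converter below uses only the ranked runs, so its error is the same for every $\rho$. It remains to prove uniformity in $p$. Write $\delta=1-p_{\max}$.

### A. Outputs with few runs

Let $A$ be the number of runs. Then $A-1$ is a sum of 1-dependent indicators, so
$$EA=1+(t-1)\Big(1-\sum_xp_x^2\Big),\qquad \operatorname{Var}A\le3EA .$$
Note also that $\delta\le1-\sum_xp_x^2\le2\delta$.

The converter draws $\tau$ uniformly from $[t^{1/4},2t^{1/4}]$ and tests whether $A\le\tau$. This test agrees with the test $EA\le\tau$ with probability $1-o(1)$, uniformly in $p$. Indeed, if $EA\le4t^{1/4}$, they disagree with probability at most $E|A-EA|/t^{1/4}=O(t^{-1/8})$. Otherwise Chebyshev's inequality gives the bound $12/EA$. We may therefore analyse the converter as if it used the second test, which is independent of the data.

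Suppose $EA\le\tau$, so that $\delta=O(t^{-3/4})$. Except with probability $\delta+t\delta^2=o(1)$, the first input is the most likely letter and no two adjacent inputs both differ from it. Every run of another letter then has size one. Since $t$ is known, the converter recovers the multiset of inputs. It outputs $m$ of them, drawn without replacement in random order, with error $o(1)$.

From now on $EA>\tau$, so $t\delta\ge t^{1/4}/3$ for large $t$.

### B. Choosing the cells

Let $k=\lceil\ln t\rceil$. Call the positions of the $k$ largest $U_i$ the *pilot positions*. They are uniformly random, and their letters are i.i.d. $p$. Two distinct random positions lie in the same run with probability at most
$$\frac2t\sum_{j\ge1}p_{\max}^j\le\frac{2}{t\delta}.$$
So, with probability $1-o(1)$, the pilot letters are the letters of the $k$ highest runs. The converter uses the latter, and we analyse it as if it had the former.

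Let $\tilde p$ be the empirical distribution of the pilot letters. Call the pilot *good* if $|\tilde p(J)-p(J)|\le k^{-1/3}$ for every interval $J\subseteq\mathbb N$. By the Dvoretzky-Kiefer-Wolfowitz inequality, this has probability $1-o(1)$ uniformly in $p$. Below, $q_j$ and $\tilde q_j$ are the masses of cell $j$ under $p$ and $\tilde p$.

*For Theorem 1*, use two cells. If some letter $x$ has $\tilde p_x\ge1/4$, take $\{x\}$ and its complement. Otherwise take the shortest initial interval of $\tilde p$-mass at least $1/4$, and its complement. For a good pilot and large $t$, each cell is a singleton or has $q_j\le4/5$. Also $q_1q_2\ge\delta/7$, so $tq_1q_2\ge t^{1/5}$.

*For Theorem 2*, cut $\mathbb N$ greedily into shortest intervals of $\tilde p$-mass at least $\eta$, and join the remainder to the last interval. There are at most $1/\eta$ cells. For a good pilot, $\eta-o(1)\le q_j\le b'+o(1)$.

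Since $r<1/6$ in the first case, and $r<1/\gamma_0(b')\le1-b'$ in the second,
$$1-q_j-r\ \text{ is bounded below by a positive constant on non-singleton cells.}\tag{5}$$

We now condition on the pilot letters. It suffices to show that, for every sequence of distributions and good pilots, the conditional error tends to $0$ along a subsequence. We may thus assume that $d$ is constant and $q\to q^*$.

### C. Producing the sample

Replace each letter by its cell. This merges some runs, and the ranking of the merged runs is determined by the original ranking.

If the letters at the pilot positions were redrawn from $p$, the inputs and the $U_i$ would have their unconditional law, independently of the pilot letters. So the actual cell sequence differs from an i.i.d. $q$ sequence in at most $k$ places. Lemmas 4 and 5 now give counts $M$ within $o(1)$ of Multinomial$(m,q)$.

Discard the merged runs that contain a pilot position, and collect the first original letter of each remaining merged run. Condition further on all the $U_i$, the cells of all inputs, and $M$. The collected letters are then independent, and those from cell $j$ have law $p(\cdot\,|\,\text{cell }j)$.

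Cell $j$ supplies $(1+o_P(1))\,tq_j(1-q_j)$ letters, while $M_j=(1+o_P(1))\,rtq_j$. By (5), each non-singleton cell supplies at least $M_j$ letters with probability $1-o(1)$. A singleton cell needs no supply, since its letter is known.

Take the first $M_j$ letters for each cell $j$, and output them all in uniformly random order. If $M$ has a negative entry or a supply runs out, output anything. With exactly multinomial counts and unlimited supplies, the result would have law $p^{\otimes m}$. The error is therefore $o(1)$, which proves both lower bounds.

## IV. Proof of the Upper Bounds in Theorems 1 and 2

Let $K$ and $L=R_1+\cdots+R_K$ be the size and length of a run of a letter of mass $u$. We first bound the rate for any given channel.

**Lemma 6.** *If $0<u\le1/2$ and $u<b$, then*
$$C_\rho(b)\le1-(1-u)\operatorname{mmse}(K|L).$$
*For $u=1/2$, the bound holds even if $p$ is known to be supported on $\{1,2\}$.*

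*Proof.* Appendix C. ∎

The next lemma gives channels for which the length of a run reveals essentially no more than its height. For an integer $B\ge2$, let $\rho_B$ be the law obtained by drawing $J$ uniformly from $\{1,\ldots,B\}$ and then $R$ uniformly from $\{1,\ldots,B^J\}$.

**Lemma 7.** *Under $\rho_B$, for every $0<u<1$,*
$$\liminf_{B\to\infty}\operatorname{mmse}(K|L)\ge\operatorname{mmse}(K|V).$$

*Proof.* Appendix D. ∎

Combining the two lemmas with (3) gives
$$\limsup_{B\to\infty}C_{\rho_B}(b)\le1-\frac{u-u^2/3}{1-u}.$$
Taking $b=1$ and $u=1/2$ completes the proof of Theorem 1. Letting $u\uparrow b$ completes the proof of Theorem 2.

## V. Proof of Theorem 3

### A. The sorting rule

We use Meyer's theorem [16] in the following form. Suppose finitely many counting processes on a common filtration have no simultaneous jumps, and have continuous compensators tending to infinity. Map the jump times of each process through its own compensator. The resulting point processes are independent Poisson processes of rate one.

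Condition on $X_1$. The displayed letter is a continuous-time Markov chain that jumps to $y$ at rate $(1-\alpha)p_y$ whenever it is not at $y$. So the number of runs of $y$ started in $(0,s]$ has compensator $(1-\alpha)p_y\,c_y(s)$. By the ergodic theorem, $c_y(s)/s\to1-p_y>0$.

Apply Meyer's theorem to each finite set of letters in the support. The stamps of the different letters, apart from the initial stamp $0$, form independent Poisson processes of rates $(1-\alpha)p_y$. Their superposition has rate $1-\alpha$ and i.i.d. $p$ labels. This law does not depend on $X_1$, and $X_1\sim p$ heads the list. Hence the whole list is i.i.d. $p$.

The occupation frequencies converge to $p$ in $\ell_1$ by Scheffé's lemma, and $s_n/n\to1$. Thus $\min_yc_y(s_n)/n\to1-p_{\max}$. The strong law for the Poisson process gives the stated rate.

### B. The converse

Fix $p$ and a most likely letter $y$. We claim that an exact converter never releases more copies of $y$ than the number of runs of $y$ it has seen.

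Suppose otherwise. Then there is a word $x^n$ over the support of $p$, with $a$ runs of $y$, on which the converter releases with positive probability a word $z^m$ containing at least $a+1$ copies of $y$. Change the mass of $y$ to $\epsilon$, and rescale the other masses proportionally. Since $\alpha>0$, the probability of $x^n$ is at least a constant times $\epsilon^a$ as $\epsilon\to0$. The same then holds for $\Pr(Z^m=z^m)$. But exactness gives $\Pr(Z^m=z^m)\le\epsilon^{a+1}$, a contradiction.

Almost surely, $X^n$ has $(1+o(1))\,n(1-\alpha)p_y(1-p_y)$ runs of $y$, and $Z^{m_n}$ has $(1+o(1))\,m_np_y$ copies of $y$. The claim now gives the converse.

## VI. Conclusion and Future Directions

Every sticky channel leaves a sixth of an i.i.d. sample recoverable, and one converter achieves this for all channels and alphabets. Knowing the channel does not improve the worst case, which is approached by a fair coin whose repeat counts range over many scales. For the geometric channel, exact recovery is possible by sorting.

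The bounds in Theorem 2 differ at order $b^2$, and the exact curve $C(b)$ remains open. Our error bounds are asymptotic, and explicit rates would be useful. Another direction is to allow deletions at an unknown rate, where $t$ no longer reveals the number of surviving inputs.

## Appendix

### A. Proof of Lemma 4

Let $A_j$ be the number of runs of letter $j$. Put $e_{ij}=I(Y_i=j)-q_j$ and
$$\Delta_j=\frac1t\sum_{i\le t}e_{ij},\qquad Q_j=\frac1t\sum_{i<t}e_{ij}e_{i+1,j}.$$
The number of runs of $j$ is its number of occurrences minus the number of adjacent pairs $jj$. Hence
$$A_j/t-q_j(1-q_j)=(1-2q_j)\Delta_j-Q_j+O(1/t).\tag{6}$$
The vectors $\Delta$ and $Q$ are uncorrelated, and
$$t\operatorname{Cov}(Q_i,Q_j)=(1-1/t)\,\big(q_iI(i=j)-q_iq_j\big)^2.$$

**1) Case (b).** Let $\check q_j\le1/2$ solve $\check q_j(1-\check q_j)=\min(A_j/t,1/4)$, and let $\hat q=\check q/\sum_j\check q_j$. Take $h\in\mathbb R^d$ with $\sum_jq_jh_j=0$ and $\sum_jq_jh_j^2=1$. By (6),
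$$\sum_jh_j\hat q_j=\sum_jh_j\Big(\Delta_j-\frac{Q_j}{1-2q_j}\Big)+o_P(t^{-1/2}).$$
The central limit theorem for 1-dependent arrays gives joint asymptotic normality. After scaling by $\sqrt t$, the asymptotic variance is the limit of
$$1+\sum_j\frac{q_j^2h_j^2}{1-2q_j}+\Big(\sum_j\frac{q_j^2h_j}{1-2q_j}\Big)^2 .$$
By Cauchy-Schwarz, this limit is at most
$$1+\frac{b'}{1-2b'}+\frac{b'^2}{(1-2b')^2}=\gamma_0(b').$$
The asymptotic covariance of $\sqrt t(\hat q-q)$ is a continuous function of $q^*$. Let $\hat W$ be its value at $\tilde q$.

**2) Case (a), unbalanced cells.** Label the cells so that $\tilde q_1\le1/2$. Write $u=q_1$, $\bar u=1-u$, $\tilde u=\tilde q_1$ and $\hat u=\hat q_1$. Pass to a subsequence on which $\tilde u\le1/3$ holds always or never.

Suppose $\tilde u\le1/3$. Let $\hat u=\check q_1$, defined as above. The count $A_1$ is a sum of 1-dependent indicators with mean $tu\bar u+O(1)$ and variance asymptotic to $tu\bar u(1-3u\bar u)\to\infty$. It is therefore asymptotically normal, even if $u\to0$. The delta method gives (4) with
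$$W=\gamma_0(q_1^*)\le3,\qquad\hat W=\gamma_0(\tilde u)\,\hat u(1-\hat u).$$

**3) Case (a), balanced cells.** Suppose $1/3<\tilde u\le1/2$. Here we combine the number of runs with a rank statistic.

Extend the input to an infinite sequence. Let $(\kappa_i,\xi_i)$ and $(\kappa_i',\xi_i')$ be the variables of (1) and (2) for the successive runs of letters 1 and 2. These are two independent i.i.d. sequences. Put $\theta=\ln(u/\bar u)$ and $f=F'=F(1-F)$. A run of 1 outranks a run of 2 exactly when $\xi+\theta>\xi'$. This has probability $\omega(\theta)\triangleq E[F(\xi+\theta)]$, whose derivative is
$$a\triangleq\omega'(\theta)=\int f(x)f(x+\theta)\,dx>0.$$
Among all pairs consisting of a run of 1 and a run of 2, let $\hat\omega$ be the fraction in which the run of 1 ranks higher. Set $\check u=F(\omega^{-1}(\hat\omega))$.

*Linearisation.* Let $N=A_1$. Then $N=tu\bar u+O_P(\sqrt t)$ and $|A_2-N|\le1$. For a function $g$ of $(\kappa,\xi,\kappa',\xi')$, write $\langle g\rangle=t^{-1}\sum_{i\le N}g_i$. If $N_1$ inputs equal 1, then up to boundary terms of order $O_P(t^{-1}\log t)$,
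$$\langle\kappa\rangle=\frac{\bar uN_1-N}{t},\qquad\langle\kappa'\rangle=\frac{u(t-N_1)-N}{t}.$$
Consequently $N/t-u\bar u=-\langle u\kappa+\bar u\kappa'\rangle+o_P(t^{-1/2})$.

The Hoeffding decomposition of $\hat\omega$ has linear term $N^{-1}\sum_{i\le N}\psi_i$, where
$$\psi=F(\xi+\theta)+F(\theta-\xi')-2\omega(\theta).$$
Its degenerate double sum over $i,j\le n$ is a martingale in $n$ with second moment $O(n^2)$. By Doob's inequality, it contributes $O_P(1/t)$ to $\hat\omega$ at the random index $N$. The boundary runs also contribute $O_P(1/t)$. The delta method gives $\check u-u=\langle\psi/a\rangle+o_P(t^{-1/2})$.

Define
$$g_1=\kappa-\kappa',\qquad g_2=\bar u\kappa+u\kappa',\qquad g_3=\psi/a-g_1,\qquad c=1-2u.$$
Up to $o_P(t^{-1/2})$, we have shown that
$$\check u-u=\langle g_1+g_3\rangle,\qquad N/t-u\bar u=\langle cg_1-g_2\rangle.\tag{7}$$

*Covariances.* Use (2), the identity $f'=-(2F-1)f$, and integration by parts. They give
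$$E[\kappa\psi]=ua,\qquad E[\kappa'\psi]=-\bar ua.$$
Since $\operatorname{Var}\kappa=u$ and $\operatorname{Var}\kappa'=\bar u$, the centred variables $g_1,g_2,g_3$ are uncorrelated. Their variances are
$$1,\qquad u\bar u,\qquad \frac1s\triangleq\frac{\operatorname{Var}\psi}{a^2}-1 .$$
The last is positive, because $\psi$ has a continuous law and $g_1$ is discrete.

By Kolmogorov's maximal inequality, replacing $N$ by $\lfloor tu\bar u\rfloor$ changes each $\langle g_j\rangle$ by $o_P(t^{-1/2})$. The summands have uniformly bounded third moments. So the three averages, scaled by $\sqrt{t/(u\bar u)}$, are asymptotically independent normals with the variances above.

*The estimator.* Let
$$\hat u=\check u+\lambda\big(N/t-\check u(1-\check u)\big),$$
where $\lambda$ is the continuous function $c/(c^2+su\bar u)$ of $u$, evaluated at $\tilde u$. By (7),
$$\hat u-u=\langle g_1-\lambda g_2+(1-\lambda c)g_3\rangle+o_P(t^{-1/2}).$$
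Thus (4) holds with $W=w(q_1^*)$ and $\hat W=w(\tilde u)\,\tilde u(1-\tilde u)$, where
$$w(u)=1+\frac{1}{s+c^2/(u\bar u)}.\tag{8}$$

*The bound $w\le6$.* We need this for $1/3\le u\le1/2$, where $|\theta|\le\ln2$. Substituting $z=F(x)$ gives $\int f^2=1/6$ and $\int (f')^2=1/30$. Hence
$$\frac16\ \ge\ a=\frac16-\frac12\int\big(f(x+\theta)-f(x)\big)^2dx\ \ge\ \frac{1-y}6,\qquad y\triangleq\frac{\theta^2}{10}.$$
By the symmetry of $\xi'$ and the identity $(F-\tfrac12)^2=\tfrac14-f$,
$$\operatorname{Var}\psi\le2E\big[(F(\xi+\theta)-\tfrac12)^2\big]=\tfrac12-2a.$$
It follows that
$$s\ \ge\ \frac{a^2}{\frac12-2a-a^2}\ \ge\ \frac{(1-y)^2}{5+14y-y^2}\ \ge\ \frac{1-2y}{5+14y}\ \ge\ \frac15-\frac{\theta^2}{10}.$$
On the other hand, $c^2/(u\bar u)=2\cosh\theta-2\ge\theta^2$. The denominator in (8) is therefore at least $1/5$, and $w\le6$.

**4) Altered letters.** Altering $O(\log t)$ letters affects $O(\log t)$ runs. Each $A_j$ changes by $O(\log t)=o\big(\sqrt{tq_j(1-q_j)}\big)$. In part 3, $\hat\omega$ changes by $O_P(t^{-1}\log t)$. Neither change affects (4). ∎

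### B. Proof of Lemma 5

By (4), $\hat q_j/q_j\to1$ in probability for each $j$. In both cases of Lemma 4, this gives
$$\Gamma'\triangleq\Sigma^{-1/2}\hat\Gamma\Sigma^{-1/2}\xrightarrow{P}I-rW\succ0 .$$
Also $T\triangleq\sqrt m\,\Sigma^{-1/2}(\hat q-q)\Rightarrow N(0,rW)$.

Standardise the unrounded vector by the map $x\mapsto(m\Sigma)^{-1/2}(x-mq)$. Its conditional law given the data is $N(T,\Gamma')$. Replacing $\Gamma'$ by $I-rW$ changes its law by $o(1)$ in total variation. After this replacement its density is $E[\varphi(x-T)]$, where $\varphi$ is the $N(0,I-rW)$ density. As $\varphi$ is bounded and continuous, this converges pointwise to the standard normal density.

Now take the first $d-1$ coordinates of a Multinomial$(m,q)$ vector, add independent uniform noise on $(-\frac12,\frac12)^{d-1}$, and standardise in the same way. By the local limit theorem, its density also converges pointwise to the standard normal density. The theorem applies because either $d=2$ and $mq_1q_2\to\infty$, or all $q_j$ are bounded below.

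By Scheffé's lemma, the two laws are $o(1)$ apart in total variation. Undoing the standardisation and rounding cannot increase this distance, and it removes the uniform noise. ∎

### C. Proof of Lemma 6

Choose a finitely supported $p$ with $p_1=p_2=u=p_{\max}$. Let
$$h(x)=\frac{I(x=1)-I(x=2)}{\sqrt{2u}},\qquad S=\frac1{\sqrt t}\sum_{i\le t}h(Y_i).$$
Expectations and norms are under $p$ unless marked otherwise. Note that $ES=0$ and $ES^2=1$.

**1) A bound on the rate.** Suppose rate $r>0$ is achievable. For $0<\epsilon\le1$, let $p^\epsilon_x=p_x(1+\epsilon h(x)/\sqrt t)$. For large $t$, this distribution has largest mass at most $b$. The likelihood ratio of the inputs is $\Lambda=\prod_i(1+\epsilon h(Y_i)/\sqrt t)$. By orthogonality,
$$E(\Lambda-1-\epsilon S)^2=(1+\epsilon^2/t)^t-1-\epsilon^2\le\epsilon^4 .$$

Let $S'=m^{-1/2}\sum_{i\le m}h(Z_i)$. Since the converter's error vanishes, $S'\Rightarrow N(0,1)$ under $p$, and $S'\Rightarrow N(\epsilon\sqrt r,1)$ under $p^\epsilon$. Let $g$ clip its argument to $[-D,D]$. The variables $S$ and $S'$ are conditionally independent given $X$, so
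$$E_{p^\epsilon}[g(S')]-E[g(S')]=E[(\Lambda-1)g(S')]\le\big(\epsilon\|E[S|X]\|_2+\epsilon^2\big)\|g(S')\|_2 .$$
Let $t\to\infty$ and then $D\to\infty$. Divide by $\epsilon$ and let $\epsilon\to0$. We obtain
$$r\le\liminf_t\|E[S|X]\|_2^2=1-\limsup_t\operatorname{mmse}(S|X).\tag{9}$$

**2) The conditional variance.** Suppose the runs of $X$ have letters $x_i$ and lengths $\ell_i$. The conditional law of their sizes $(k_i)$ is proportional to
$$I\Big(\sum_ik_i=t\Big)\prod_ip_{x_i}^{k_i}\,\rho^{*k_i}(\ell_i).$$
For each $\ell$, consider the class of runs of length $\ell$ whose letter is 1 or 2. Since $p_1=p_2$, the law above is invariant under permuting the sizes within each class. Condition further on the multiset of sizes in each class. The sizes are then assigned by independent uniform permutations.

Let class $\ell$ contain $a_\ell$ runs of 1 and $a_\ell'$ runs of 2, and let $\sigma_\ell^2$ be the empirical variance of its sizes. The variance formula for sampling without replacement gives
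$$\operatorname{mmse}(S|X)\ge\frac1{2ut}\,E\sum_{\ell:\,a_\ell a'_\ell>0}\frac{4a_\ell a_\ell'}{a_\ell+a_\ell'-1}\,\sigma_\ell^2 .$$
For each $\ell$ with $\Pr(L=\ell)>0$, the strong law shows that $a_\ell/t$ and $a_\ell'/t$ both tend to $u(1-u)\Pr(L=\ell)$, and that $\sigma_\ell^2\to\operatorname{Var}(K|L=\ell)$. By Fatou's lemma,
$$\liminf_t\operatorname{mmse}(S|X)\ge(1-u)\operatorname{mmse}(K|L).$$
Together with (9), this proves the bound. For $u=1/2$, only distributions on $\{1,2\}$ were used. ∎

### D. Proof of Lemma 7

Generate the repeat counts of a run using $J_i=\lceil BU_i\rceil$, with $U_i$ i.i.d. uniform. Put $V=\max_{i\le K}U_i$, so that $(K,V)$ has the same law as in Section I-B. Let $J^*=\lceil BV\rceil$.

Given $K$, the largest $J_i$ is tied with probability at most $K^2/B$. If it is unique, the other repeat counts sum to at most $KB^{J^*-1}$. The conditional law of $L$ is then within $K/B$, in total variation, of the uniform law on $\{1,\ldots,B^{J^*}\}$.

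We can therefore couple $L$ with a variable $L'$ that has exactly this uniform law given $(K,U_1,\ldots,U_K)$, so that
$$\Pr(L\ne L')\le2E[K^2]/B .$$
Since $K\to V\to L'$ is a Markov chain, $\operatorname{mmse}(K|L')\ge\operatorname{mmse}(K|V)$.

Let $K_D=\min(K,D)$. Applying the best predictor of $K_D$ from $L$ to $L'$ gives
$$\operatorname{mmse}(K_D|L')\le\operatorname{mmse}(K_D|L)+D^2\Pr(L\ne L').$$
For any observation, replacing $K$ by $K_D$ changes the square root of the mmse by at most $\|K-K_D\|_2$. Letting $B\to\infty$ and then $D\to\infty$ completes the proof. ∎
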